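\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wm}{\omega_{max}}

\title{Minimax Vector Field Guidance for Tracking Moving Convex Orbits with a Bounded Turn Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest worst case eventual error with which a unicycle of constant speed $V$ and turn rate at most $\wm$ can track a moving convex orbit, such as an ellipse around a convoy. The orbit may translate, rotate and deform. We assume only that its radius of curvature is at least $R$ and that its speed in the Hausdorff metric is at most $\nu<V$. An explicit vector field law, using exact positions and the known bounds $R$ and $\nu$, attains the optimal error in finite time from every initial pose. No causal law guarantees less, even for a translating circle. For fixed $R>V/\wm$ the optimal error is $\nu^2/(V\wm-V^2/R)+O(\nu^4)$, whereas the earlier bound for elliptical orbits was of first order and assumed instantaneous control of the heading. If $\nu<V/3$ and the orbit has bounded diameter, the agent also circles the convoy indefinitely.
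\end{abstract}

\section{Introduction}

We study an aerial agent that monitors a ground convoy by flying along a closed orbit which encloses the convoy and changes with it. Borkar, Borkar and Sinha \cite{BBS} fit an ellipse to the targets and guide the agent to it by a vector field. Assuming that the heading equals the commanded heading at all times, they prove convergence to a stationary ellipse, and convergence to an $O(\epsilon)$ neighbourhood of an ellipse whose parameters vary at rate $O(\epsilon)$. A journal version and a multi-agent extension appear in \cite{BBSj,BC}. We keep their assumption that only first derivatives of the motion are bounded. We impose the turn rate limit of the agent, drop the separation of time scales, allow any convex orbit, and find the best possible error bound exactly.

Vector fields for stand-off tracking and path following were developed in \cite{Frew,Nelson}. Moving path following laws \cite{Oliveira,Kapitanyuk} obtain zero asymptotic error by feeding forward derivatives of a smooth path motion. For a vehicle with bounded turn rate, Matveev et al.\ \cite{MTS,Matveev} prove exact asymptotic tracking of moving circles and isolines by sliding mode control, and Dong et al.\ \cite{Dong} bound the circumnavigation error of a PD-like law. These last works need less sensing than we do, but they assume a bound on the acceleration. Indeed, to stay exactly on a circle of radius $R$ around every target of speed at most $\nu$ and acceleration at most $a_0$ requires $V\wm\ge (V+\nu)^2/R+a_0$ \cite[Lemma 1]{Dong}. The ellipse of \cite{BBS} is computed from maxima and minima over the targets, so its velocity can jump even if the targets move smoothly. Our result covers this situation.

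A bound on speed alone is the usual assumption in pursuit games \cite{Isaacs}. Keeping a single agile target within a given range of a turn limited vehicle is the surveillance-evasion game \cite{Dobbie,Lewin}. Keeping it beyond a given range is the suicidal pedestrian game \cite{Exarchos}. The functions $G$ and $p$ below come from the full rate turns that generate the barriers of these two games, and we claim no novelty for either one-sided problem with a point target. Our contribution is to solve the two-sided problem, to show that arbitrary convex deformations cost no more than the translation of a circle, and to attain the optimum from every pose with a vector field. The field has the tangent plus offset form of \cite{BBS} and is followed by a relay, as in \cite{Matveev}.

Section \ref{sec_orbits} defines the orbits and states the main theorem. Section \ref{sec_guidance} gives the guidance law and its analysis, and Section \ref{sec_lower} proves that it is optimal. Section \ref{sec_num} evaluates the result for the data of \cite{BBS}. Two technical lemmas are in the Appendix.

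\section{Convoy Encirclement using Convex Orbits}
\label{sec_orbits}

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $m(\theta)=(-\sin\theta,\cos\theta)$. The position $z$ and heading $\psi$ of the agent obey
\begin{equation}
\dot z=Ve(\psi),\qquad \dot\psi=\omega,\qquad |\omega|\le\wm .
\end{equation}
Fix $R>0$ and $0<\nu<V$. Let $C(t)$, $t\ge0$, be nonempty compact convex sets whose Hausdorff distances satisfy
\begin{equation}
d_H(C(t),C(s))\le\nu|t-s|. \label{speed}
\end{equation}
With $B$ the closed unit disc, we call $\mathcal E(t)=\partial(C(t)+RB)$ an \emph{admissible orbit} and $C(t)$ its \emph{core}. There are two main examples.
\begin{itemize}
\item By Lemma \ref{lem_ellipse} of the Appendix, an ellipse with Lipschitz centre $o$, semi-axes $a\ge b$ and tilt $\theta_E$ is admissible if
\begin{equation}
b^2/a\ge R,\qquad |\dot o|+\max\{|\dot a|,|\dot b|\}+(a-b)|\dot\theta_E|\le\nu\quad\text{a.e.} \label{ellipse}
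\end{equation}
For bounded axes, the hypothesis of \cite{BBS} thus gives $\nu=O(\epsilon)$.
\item The convex hull of finitely many targets, each of speed at most $\nu$, is a core.
\end{itemize}

A \emph{causal law} specifies, for each $T$, which agent trajectories on $[0,T]$ may accompany a given orbit motion on $[0,T]$. We require that restrictions of allowed trajectories are allowed, and that an allowed trajectory extends to every admissible continuation of the motion. A trajectory on $[0,\infty)$ is allowed if all its restrictions are. This includes discontinuous feedback, and laws that use the velocity of the orbit and its entire past.

\begin{theorem}\label{thm}
Let $R>0$, $0<\nu<V$ and $\beta=\arcsin(\nu/V)$. Define
\begin{equation}
\delta^*=\frac1{\wm}\max_{0\le u\le1}\Big\{\nu\big[u+(1+u^2)(\beta+\arctan u)\big]-(\wm R-V\cos\beta)u^2\Big\}. \label{delta}
\end{equation}
\begin{enumerate}
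\item[(i)] There is a causal law, using only $V,\wm,R,\nu$, the pose of the agent and the nearest point of the current core, with the following property. For every admissible orbit and initial pose, every resulting trajectory satisfies $\dist(z(t),\mathcal E(t))\le\delta^*$ for all sufficiently large $t$.
\item[(ii)] For every causal law and initial pose, there are an admissible translating circle of radius $R$ and a resulting trajectory with $\limsup_{t\to\infty}\dist(z(t),\mathcal E(t))\ge\delta^*$.
\item[(iii)] If $\nu<V/3$, the law in (i) can be chosen so that, whenever the cores have bounded diameter, the counter-clockwise winding angle of $z(t)$ about any continuously moving point of $C(t)$ eventually grows at least linearly.
\end{enumerate}
\end{theorem}

In the proofs we choose units with $V=\wm=1$, so that $\nu=\sin\beta$. Put
\begin{equation}
G(A)=\int_{-\beta}^{A}(\sin u+\nu)\,du=\cos\beta-\cos A+\nu(A+\beta).
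\end{equation}
For $r\ge r_c:=\cos\beta+\nu$ define
\begin{equation}
\chi(r)=\arctan\frac{\nu}{r-\cos\beta}\in\Big(0,\frac\pi4\Big],\qquad \ell(r)=r+2\nu\big(\beta+\chi(r)\big). \label{ell}
\end{equation}
We will show that the agent can keep its distance from the core in $[r,\ell(r)]$, and that the upper end cannot be lowered.

\section{Guidance Strategy}
\label{sec_guidance}

Fix $r\ge r_c$ and an approach angle $\sigma\in(\beta,\pi/2]$, and write $\ell=\ell(r)$. Let $D=\dist(z,C)$. When $D>0$, write the nearest point of $C$ as $z+Dm(\psi_T)$. Then $\psi_T$ is the counter-clockwise tangent direction, and $\dist(z,\mathcal E)=|D-R|$. The nearest point is continuous in $(z,t)$, so we take $\psi_T$ and $\psi$ to be continuous real valued functions along a trajectory. We do not assume that $\psi_T$ is differentiable.

The function
\begin{equation}
p(A)=r+\int_A^\beta(\nu-\sin u)\,du,\qquad -\pi/2\le A\le\beta,
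\end{equation}
is strictly decreasing. Define the desired heading by
\begin{equation}
\psi_D=\psi_T+\psi_O(D),\qquad
\psi_O(D)=\begin{cases}-\beta,& D\le r,\\ -p^{-1}(D),& r\le D\le p(-\sigma),\\ \sigma,& D\ge p(-\sigma),\end{cases}
\end{equation}
and the turn rate by
\begin{equation}
\omega=\operatorname{sgn}(\psi_D-\psi). \label{law}
\end{equation}
Any $\omega\in[-1,1]$ is permitted when $\psi=\psi_D$. This is a differential inclusion whose right side is bounded and upper semicontinuous with nonempty compact convex values. Hence solutions exist, and they can be continued while $D$ stays away from zero \cite[\S7]{Filippov}. Our statements hold for all solutions.

Let $\alpha=\psi_T-\psi$ and $\alpha_D=-\psi_O(D)\in[-\sigma,\beta]$. The agent turns left at full rate if $\alpha>\alpha_D$, and right at full rate if $\alpha<\alpha_D$.

The analysis uses the signed distances to the supporting lines of the core,
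\[
g(\theta,t)=\min_{x\in C(t)}\langle x-z(t),m(\theta)\rangle .
\]
By \eqref{speed}, for $s\le t$,
\begin{equation}
\Big|g(\theta,t)-g(\theta,s)-\int_s^t\sin(\theta-\psi(\tau))\,d\tau\Big|\le\nu(t-s). \label{g1}
\end{equation}
When $D>0$, convexity and evaluation at the nearest point give
\begin{equation}
g(\psi_T,t)=D,\qquad g(\theta,t)\le D\cos(\theta-\psi_T). \label{g2}
\end{equation}
Moreover, if $g(\theta,t)>0$ and $|\theta-\psi_T|<\pi/2$, then
\begin{equation}
g(\theta',t)\ge g(\theta,t)\quad\text{for all $\theta'$ between $\theta$ and $\psi_T$}. \label{g3}
\end{equation}
This holds because $m(\theta')=\lambda_1m(\theta)+\lambda_2m(\psi_T)$ with $\lambda_i\ge0$ and $\lambda_1+\lambda_2\ge1$.

\medskip\noindent\emph{Initialisation.} The agent first flies straight until $D\ge r+15$, which happens since $\nu<1$. It then turns left at full rate until $\alpha\equiv-\sigma\pmod{2\pi}$. To see that this turn ends, let $\theta$ be the value of $\psi_T$ at its start. During a turn of duration $5\pi/2$,
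\[
g(\theta,t)\ge r+15-2-5\pi/2>r+1+\pi\ge p(-\pi/2).
\]
So $D\ge p(-\pi/2)$ and $|\psi_T-\theta|<\pi/2$ by \eqref{g2}, and $\alpha$ would fall by more than $2\pi$. At the end of the turn we reset the clock, choose the branch of $\psi_T$ so that
\begin{equation}
\alpha(0)=-\sigma,\qquad D(0)\ge p(-\sigma), \label{init}
\end{equation}
and apply \eqref{law} from then on.

\begin{prop}\label{prop_inner}
Every solution of \eqref{law} satisfying \eqref{init} extends to all $t\ge0$ and satisfies $D\ge r$ and $-\pi<\alpha<\beta+\pi/2$. Moreover,
\begin{equation}
D\cos(\alpha-\beta)\ge r\quad\text{whenever }\alpha>\beta. \label{rear}
\end{equation}
\end{prop}

\begin{proof}
Consider the locally Lipschitz function
\[
L(t)=\max_{-\pi/2\le A\le\beta}\{g(\psi(t)+A,t)-p(A)\}.
\]
We have $L\le D-r$, and $L(0)\ge0$ by \eqref{init}. Work on the maximal initial interval on which $L>-r$. There a maximiser $A$ has $g(\psi+A,t)>0$, so $\cos(A-\alpha)>0$. This excludes $\alpha=\pm\pi$. By continuity $|\alpha|<\pi$, and hence $|A-\alpha|<\pi/2$. If $\alpha>\beta$, then $A=\beta$, by \eqref{g3} and because $p$ is strictly decreasing.

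We show that $\dot L(t)\ge0$ whenever $L(t)<0$ and both $L$ and $D$ are differentiable at $t$. At such a time, if $\alpha<\beta$, then either $\alpha<-\pi/2$ or $D=g(\psi+\alpha,t)<p(\alpha)$. Both imply $\alpha<\alpha_D$, so $\omega=-1$ near $t$. If $\alpha>\beta$, then $\omega=1$ near $t$.

\smallskip\noindent\emph{Case 1: $\alpha=\beta$.} The inequality $L\le D-r$ is an equality at $t$, so $\dot L=\dot D$. Since $D(s)\ge g(\psi_T(t),s)$ with equality at $s=t$, \eqref{g1} gives $\dot D\ge\sin\beta-\nu=0$.

\smallskip\noindent\emph{Case 2: $\alpha\ne\beta$ and $A<\beta$.} Then $\alpha<\beta$ and $\omega=-1$. For $\theta=\psi(t)+A$ and small $h>0$ we have $\theta-\psi(t+h)=A+h$ and
\[
g(\theta,t+h)-g(\theta,t)\ge\int_A^{A+h}(\sin u-\nu)\,du=p(A+h)-p(A).
\]
Thus $L(t+h)\ge L(t)$.

\smallskip\noindent\emph{Case 3: $\alpha\ne\beta$ and $A=\beta$.} Here $\omega=\operatorname{sgn}(\alpha-\beta)$. So for small $h>0$ the angle $\theta_h=\psi(t+h)+\beta$ lies between $\psi(t)+\beta$ and $\psi_T(t)$. By \eqref{g1} and \eqref{g3},
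\[
g(\theta_h,t+h)\ge g(\theta_h,t)-O(h^2)\ge g(\psi(t)+\beta,t)-O(h^2),
\]
and again $\dot L\ge0$.

\smallskip
Therefore $L$ never becomes negative. It follows that $D\ge r$ and that the interval is $[0,\infty)$. If $\alpha>\beta$, then $r\le g(\psi+\beta,t)\le D\cos(\alpha-\beta)$.
\end{proof}

\begin{prop}\label{prop_outer}
There is $c=c(r,\nu,\sigma)>0$ such that every solution of \eqref{law} satisfying \eqref{init} has $D(t)\le\max\{\ell,\,D(0)-ct\}$ for all $t\ge0$.
\end{prop}

\begin{proof}
Take $\beta_1\in(\beta,\sigma)$ from Lemma \ref{lem_ineq}(c) and put $c=(\sin\beta_1-\nu)/2$. We claim that if $t>0$ and $D(t)>\ell$, then
\begin{equation}
D(t)+ct\le D(t_0)+ct_0\quad\text{for some }t_0\in[0,t). \label{claim}
\end{equation}
This suffices. Indeed, given such a $t$, let $s$ be the first time with $D(s)+cs\ge D(t)+ct$. Then $s\le t$ and $D(s)>\ell$, so the claim applied at $s$ forces $s=0$.

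To prove the claim, we follow the direction $\theta=\psi_T(t)$ backwards in time. Put $A(s)=\theta-\psi(s)$. By \eqref{g1} and \eqref{g2}, for $s\le t$,
\begin{equation}
D(t)\le D(s)\cos\big(A(s)-\alpha(s)\big)+\int_s^t(\sin A(\tau)+\nu)\,d\tau. \label{back}
\end{equation}

\noindent\emph{Case 1: $-\pi+\beta_1\le\alpha(t)\le-\beta_1$.} The integrand is at most $-2c$ at $\tau=t$, so any $t_0$ slightly less than $t$ works.

\smallskip\noindent\emph{Case 2: $\alpha(t)>-\beta_1$.} Since $D(t)>\ell\ge p(-\beta_1)$, we have $\alpha_D\le-\beta_1$ at time $t$. Let $t_0$ be the last time before $t$ at which $\alpha\le\max\{-\beta_1,\alpha_D\}$. It exists by \eqref{init}, and equality holds at $t_0$. On $(t_0,t)$ we have $\omega=1$, so $A(s)=\alpha(t)+t-s$.

For $s\in[t_0,t]$ with $A(s)\le\pi+\beta$, the integral in \eqref{back} is at most $G(\pi+\beta)$, which is at most $\ell+r$ by Lemma \ref{lem_ineq}(a). Hence
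\begin{equation}
D(s)\cos\big(A(s)-\alpha(s)\big)>-r. \label{nopi}
\end{equation}
Since $D\ge r$ and $A(t)=\alpha(t)$, continuity gives $A(s)-\alpha(s)<\pi$ for all these $s$. If $A(s)=\pi+\beta$ for one of them, then $\alpha(s)>\beta$, and \eqref{nopi} contradicts \eqref{rear}. So these $s$ fill $[t_0,t]$, and
\[
y:=\max\{0,\,A(t_0)-\alpha(t_0)\}\in[0,\pi).
\]

Write $\alpha_0=\alpha(t_0)\in[-\beta_1,\beta]$, $D_0=D(t_0)$ and $\gamma=\max\{\beta,-\alpha_0\}$. Add $(\sin\gamma-\nu)(t-t_0)$ to both sides of \eqref{back} at $s=t_0$. The function $\sin u+\sin\gamma$ is nonpositive on $[-\pi/2,-\gamma]$ and nonnegative on $[-\gamma,\pi+\gamma]$, so we obtain
\begin{equation}
D(t)+(\sin\gamma-\nu)(t-t_0)\le D_0\cos y+\int_{-\gamma}^{\alpha_0+y}(\sin u+\sin\gamma)\,du. \label{turn}
\end{equation}
If $\alpha_0\ge-\beta$, then $\gamma=\beta$ and $\alpha_0=\alpha_D$, so $D_0=p(\alpha_0)$. Lemma \ref{lem_ineq}(b) then gives $D(t)\le\ell$, which is false. Thus $\alpha_0=-\gamma$ with $\gamma\in(\beta,\beta_1]$. By Lemma \ref{lem_ineq}(c), the right side of \eqref{turn} is at most $\max\{D_0,\ell\}$. Consequently $D_0>\ell$, which forces $\gamma=\beta_1$. Now \eqref{turn} implies \eqref{claim}.

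\smallskip\noindent\emph{Case 3: $\alpha(t)<-\pi+\beta_1$.} Let $t_0$ be the last earlier time with $\alpha=-\pi+\beta_1$. Then $\omega=-1$ on $(t_0,t)$. Replace $\alpha$ and $A$ by $\tilde\alpha=-\pi-\alpha$ and $\tilde A=-\pi-A$. This leaves \eqref{back} unchanged, and
\[
\tilde A(s)=\tilde\alpha(t)+t-s,\qquad \tilde\alpha(t_0)=-\beta_1,\qquad -\beta_1\le\tilde\alpha<0\ \text{ on }[t_0,t].
\]
As before, \eqref{nopi} gives $\tilde A-\tilde\alpha<\pi$ as long as $\tilde A\le\pi+\beta$. Since $\tilde\alpha<0$, the value $\pi+\beta$ is never reached. Hence \eqref{turn} holds with $\alpha_0=-\gamma=-\beta_1$ and some $y\in[0,\pi)$. Lemma \ref{lem_ineq}(c) again gives \eqref{claim}.
\end{proof}

Thus $r\le D\le\ell$ after a finite time. We next show that the agent travels around the core.

\begin{prop}\label{prop_wind}
Suppose that $2\nu+\sin\sigma\le1$ and that every core has diameter at most $d$. Then every solution of \eqref{law} satisfying \eqref{init} has $\liminf_{t\to\infty}\psi(t)/t>0$. The winding angle of $z(t)$ about any continuous $o(t)\in C(t)$ is $\psi(t)+O(1)$.
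\end{prop}

\begin{proof}
Note that $\nu<1/3$ and $\sigma<\pi/2$. Let $M(t)=\max_{[0,t]}\psi$. We first prove
\begin{equation}
\psi(t)\ge M(t)-\pi/2-\beta. \label{noback}
\end{equation}
Let $t_0$ be the last time in $[0,t]$ with $\psi(t_0)=M(t)$. We may assume $t_0<t$. Then $-\sigma\le\alpha(t_0)\le\beta$, since otherwise $\psi$ would be larger just before or just after $t_0$. (If $t_0=0$, use \eqref{init}.)

Put $\theta_0=\psi_T(t_0)$ and $\theta_1=\theta_0-\pi/2+\sigma$. On $[t_0,t]$, until $\psi_T$ reaches $\theta_1$, we have $\theta_1-\beta\le\psi\le\theta_0+\sigma$. The lower bound holds because the agent turns left when $\alpha>\beta$. For such $\psi$, with $\kappa=(\theta_0-\theta_1)/2$,
\[
\sin(\theta_0-\psi)+\sin(\psi-\theta_1)\ge2\sin\kappa\cos(\kappa+\sigma)=1-\sin\sigma\ge2\nu .
\]
If $\psi_T$ first reached $\theta_1$ at some $t_1\le t$, two applications of \eqref{g1} would give
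\[
g(\theta_0,t_1)+g(\theta_1,t_0)\ge D(t_0)+D(t_1).
\]
By \eqref{g2} the left side is at most $(D(t_0)+D(t_1))\sin\sigma$, a contradiction. So $\psi(t)\ge\theta_1-\beta$, which implies \eqref{noback}.

Now take $t$ so large that $D\le\ell$ from then on, and suppose $M(t+T)-M(t)\le\pi/6-\beta$. By \eqref{noback}, the heading stays in an interval of length $2\pi/3$ during $[t,t+T]$. Hence
\[
T/2\le|z(t+T)-z(t)|\le2\ell+d+\nu T,
\]
so $T<6(2\ell+d)$. Thus $M$ gains at least $\pi/6-\beta>0$ in every period of length $6(2\ell+d)$, and \eqref{noback} gives the first assertion. The second holds because $\langle o-z,m(\psi_T)\rangle>0$ and $\alpha$ is bounded.
\end{proof}

\section{Optimality of the Guidance Strategy}
\label{sec_lower}

\begin{prop}\label{prop_lower}
Let $y\in[0,\pi/2]$. For every causal law and initial pose, there are a one point core $C(t)=\{o(t)\}$ with $|\dot o|\le\nu$ and a resulting trajectory such that either $D$ is unbounded or
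\begin{equation}
\limsup_{t\to\infty}D\ \ge\ \cos y\,\liminf_{t\to\infty}D+G(\beta+y). \label{lower}
\end{equation}
\end{prop}

\begin{proof}
The target holds a constant velocity until a specified event occurs, and then changes it. Causality lets us build the motion and the trajectory piece by piece in this way. Note that $\sin\alpha=\langle e(\psi),z-o\rangle/D$. Fix $\beta'\in(0,\beta)$ and $\eta>0$. A round consists of the following steps.

\smallskip\noindent\emph{Step 1: reach $D>0$ and $\sin\alpha\ge\sin\beta'$.} Choose small $h_0,d_0>0$ with $(\sin h_0-d_0)/(h_0+d_0)\ge\sin\beta'$. If $D\le d_0$, the target rests for time $h_0$. Afterwards $\langle e(\psi),z-o\rangle\ge\sin h_0-d_0$ and $D\le h_0+d_0$, so the goal is reached. If $D>d_0$ and $\sin\alpha<\sin\beta'$, the target runs at speed $\nu$ towards the present position of the agent for time $h$, and the test is repeated. Each run changes $D$ by at most $-(\nu-\sin\beta')h+O(h^2)$, with a constant depending only on $d_0$. For a small fixed $h$ there are therefore only finitely many runs.

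\smallskip\noindent\emph{Step 2: wait.} The target rests while $\sin\alpha>\sin\beta'$. Since $\dot D=\sin\alpha$, either $D\to\infty$ or we reach $\sin\alpha=\sin\beta'$. Reflecting the plane if necessary, we may then take $\alpha=\beta'$. Let $D_*$ be the distance at this moment, and let $\theta=\psi_T+y$ be fixed at its present value.

\smallskip\noindent\emph{Step 3: run.} The target takes velocity $\nu m(\theta)$. Put $A=\theta-\psi$ and $g=g(\theta,t)$. Then
\[
\dot g=\sin A+\nu,\qquad \dot D=\sin\alpha+\nu\cos(\theta-\psi_T),\qquad D\dot\psi_T=\cos\alpha+\nu\sin(\theta-\psi_T).
\]
This step lasts while $\alpha<\pi/2<A$, possibly for no time at all. During it, $\theta-\psi_T=A-\alpha$ is positive. As long as this difference is below $\pi$, we have $|\alpha|<\pi/2$ and $\dot\psi_T>0$. So the difference decreases and stays in $(0,y]$. It follows that $\alpha>0$, $A<\pi$ and $\dot D\ge\sin\alpha>0$. Also $\frac{d}{dt}(g+G(A))=(\sin A+\nu)(1-\omega)\ge0$, so
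\begin{equation}
g+G(A)\ge D_*\cos y+G(\beta'+y). \label{gain}
\end{equation}

If the step never ends, then $\dot g\ge\nu$ and $D\to\infty$. If it ends with $A\le\pi/2$, go to Step 4. Otherwise it ends with $\alpha=\pi/2$, and we return to Step 2. The distance does not decrease in Steps 2 and 3, and $|\dot\alpha|\le1+2/D$. So each passage of $\alpha$ from $\beta'$ to $\pi/2$ takes at least a fixed time and raises $D$ by at least a fixed amount. Infinitely many returns would thus give $D\to\infty$.

\smallskip\noindent\emph{Step 4: keep running.} Now $\beta'\le A\le\pi/2$. Let $\tilde G(A)=\min\{G(A),G(\pi-A)\}$ on $[-\beta,\pi+\beta]$. This function equals $G$ on $[-\beta,\pi/2]$, vanishes at both endpoints, and has $|\tilde G'(A)|=\sin A+\nu$ for $A\ne\pi/2$. So $g+\tilde G(A)$ is nondecreasing, however the agent turns. The round ends when $\tilde G(A)\le\eta$. If this never happens, then $A$ stays in a compact subinterval of $(-\beta,\pi+\beta)$ and $g\to\infty$. If it does happen, \eqref{gain} gives
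\[
D\ge g\ge D_*\cos y+G(\beta'+y)-\eta .
\]

Play successive rounds, separated by rests of unit length, with $\beta'\to\beta$ and $\eta\to0$. Either $D$ is unbounded, or all rounds end and \eqref{lower} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let
\[
R_c=\tfrac12\big(r_c+\ell(r_c)\big)=\cos\beta+\nu(1+\pi/4+\beta).
\]
If $R\ge R_c$, choose $r\ge r_c$ with $r+\ell(r)=2R$, which is possible by continuity. If $R<R_c$, take $r=r_c$. Put $\delta=\ell(r)-R$. In both cases $R-\delta\le r$, so Propositions \ref{prop_inner} and \ref{prop_outer} give $|D-R|\le\delta$ after a finite time.

By Lemma \ref{lem_ineq}(a),
\begin{equation}
(R-\delta)\cos y+G(\beta+y)\le R+\delta\qquad(0\le y\le\pi/2). \label{dual}
\end{equation}
Equality holds at $y^*=2\chi(r)$; when $R<R_c$, this is because $y^*=\pi/2$. Therefore
\[
\delta=\max_{0\le y\le\pi/2}\frac{G(\beta+y)-R(1-\cos y)}{1+\cos y}.
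\]
The substitution $u=\tan(y/2)$ shows that $\delta=\delta^*$. This proves (i).

For (ii), apply Proposition \ref{prop_lower} with $y=y^*$. If $\delta'=\limsup|D-R|$ is finite, then $R+\delta'\ge(R-\delta')\cos y^*+G(\beta+y^*)$. Comparison with the equality case of \eqref{dual} gives $\delta'\ge\delta^*$.

For (iii), choose $\sin\sigma=1-2\nu>\nu$ and apply Proposition \ref{prop_wind}.
\end{proof}

\begin{remark}
The ellipse can be bypassed by taking the convex hull of the targets as the core. For every stand-off distance $r\ge r_c$, the law then eventually keeps the distance to the hull in $[r,\ell(r)]$, assuming only that each target has speed at most $\nu$. By Proposition \ref{prop_lower} with $y=2\chi(r)$, no causal law guarantees this stand-off together with a smaller maximum range, even for one target.
\end{remark}

For slow motion, the bound is also sharp for each individual ellipse. We state this in the original units.

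\begin{prop}\label{prop_slow}
Fix $R>V/\wm$. As $\nu\to0$,
\begin{equation}
\delta^*=\frac{\nu^2}{V\wm-V^2/R}+O(\nu^4). \label{slow}
\end{equation}
Fix also an ellipse with $b^2/a=R$ and a number $\lambda\in(0,1)$. For all sufficiently small $\nu$, every causal law has a trajectory with $\limsup\dist(z,\mathcal E)\ge\lambda\nu^2/(V\wm-V^2/R)$ for some translation of this ellipse at speed at most $\nu$.
\end{prop}

\begin{proof}
Use $V=\wm=1$ again. For small $\nu$ we have $R>R_c$, so $\delta^*=\nu(\beta+\chi(R-\delta^*))$. This gives in turn $\delta^*=O(\nu)$, $\delta^*=O(\nu^2)$, and $\chi=\nu/(R-1)+O(\nu^3)$. Equation \eqref{slow} follows.

Put $q=1-1/R$ and $\delta_0=\lambda\nu^2/q$. It suffices to show that, from any state, an error of at least $\delta_0$ can be forced in finite time, since this can be repeated. Suppose that the error stays below $\delta_0$ in each of the continuations below.

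First let the ellipse rest. The signed distance from the agent to it is $O(\nu^2)$ and has a bounded second derivative, so its first derivative is $O(\nu)$ by Taylor's formula. The heading is thus nearly tangential, and the agent reaches the major axis near a vertex. At that moment fix coordinates at the vertex, with $X$ tangential and $Y$ pointing inwards.

Now translate the ellipse by $w(t)$ along $Y$. Locally it is the graph $Y=F(X)+w$, with $F(0)=F'(0)=0$ and $F''(0)=1/R$. Evaluate $k=F(X)-Y$ at the agent. For the next $2\sqrt\nu$ time units, uniformly as $\nu\to0$,
\[
|k+w|\le(1+o(1))\delta_0,\qquad \ddot k=F''\dot X^2+F'\ddot X-\ddot Y\ge-q-o(1).
\]
Take $\dot w=-\nu$. By the first bound, within time $\sqrt\nu$ there is a moment with $\dot k\ge\nu-3\delta_0/\sqrt\nu=(1-o(1))\nu$. At the first such moment switch to $\dot w=\nu$. By the second bound, $k+w$ increases by at least $(2-o(1))\nu^2/q$ over the next $2\nu/q$ time units. Since $\lambda<1$, this contradicts the first bound.
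\end{proof}

\begin{remark}\label{rem_size}
The rule in \cite{BBS} for selecting the axes, applied to a single target of speed at most $\nu$ and an agent of maximum speed $V$, gives a circle of radius $R=(V+\nu)/\wm$. This is below the threshold $R_c$, because $\cos\beta+\beta\sin\beta\ge1$. For an agent flying at speed $V$, the proof of Theorem \ref{thm} then gives
\[
\delta^*=\frac{\nu(\pi/2+2\beta)-V(1-\cos\beta)}{\wm}=\frac{\pi\nu}{2\wm}+O(\nu^2).
\]
So a first order error is unavoidable on these tightest orbits. A fixed curvature margin reduces it to second order.
\end{remark}

\section{Numerical Examples}
\label{sec_num}

The following values are evaluations of \eqref{delta}, not simulations. As in \cite{BBS}, take $V=15$ m/s, $\wm=0.3$ rad/s and an ellipse with $a=250$ m and $b=150$ m, so that $R=90$ m. For $\nu=3$ m/s we get $\delta^*\approx4.70$ m, and for $\nu=1.5$ m/s we get $\delta^*\approx1.14$ m. The leading term of \eqref{slow} gives $4.5$ m and $1.125$ m. For $\nu=3$ m/s, the circle of Remark \ref{rem_size} has $R=60$ m and $\delta^*\approx18.7$ m. All three examples have $\nu<V/3$.

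\section{Conclusions}

We have found the exact minimax tracking error of a turn limited agent over all convex orbits with a given curvature bound and a given speed bound below the speed of the agent. A vector field law attains it in finite time from any pose. For slowly varying ellipses with a fixed curvature margin, this replaces the $O(\epsilon)$ estimate of \cite{BBS} by an $O(\epsilon^2)$ estimate with a sharp leading constant.

The error bound holds for all $\nu<V$, but repeated encirclement is proved only for $\nu<V/3$. The law is a relay and uses exact measurements. Encirclement at higher speed ratios, and the effects of noise and actuator lag, are not settled here.

\section*{Appendix}

\begin{lemma}\label{lem_ellipse}
An ellipse with Lipschitz parameters satisfying \eqref{ellipse} is an admissible orbit.
\end{lemma}

\begin{proof}
The filled ellipse is $o+SB$, where $S=Q\operatorname{diag}(a,b)Q^T$ and $Q$ is the rotation by $\theta_E$. Its support function is $h(\theta)=\langle o,e(\theta)\rangle+|Se(\theta)|$. Its radius of curvature $h+h''$ is at least $b^2/a\ge R$. A smooth $2\pi$-periodic function $f$ with $f+f''\ge0$ is the support function of a compact convex set. So $h-R$ defines such a set $C$, with $C+RB=o+SB$. The Hausdorff distance between compact convex sets is the uniform distance between their support functions. Hence \eqref{speed} follows from $|\partial_th|\le|\dot o|+\|\dot S\|$ and $\|\dot S\|\le\max\{|\dot a|,|\dot b|\}+(a-b)|\dot\theta_E|$.
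\end{proof}

\begin{lemma}\label{lem_ineq}
Let $r\ge r_c$, $\ell=\ell(r)$ and $\sigma\in(\beta,\pi/2]$.
\begin{enumerate}
\item[(a)] For $y\in[0,\pi]$ we have $r\cos y+G(\beta+y)\le\ell$, with equality at $y=2\chi(r)$. In particular, $G(\pi+\beta)\le\ell+r$.
\item[(b)] For $y\in[0,\pi]$ and $|A|\le\beta$ we have $p(A)\cos y+G(A+y)\le\ell$.
\item[(c)] There is $\beta_1\in(\beta,\sigma)$ such that $p(-\beta_1)\le\ell$ and, for all $\gamma\in[\beta,\beta_1]$, $d\ge r$ and $y\in[0,\pi]$,
\[
d\cos y+\int_{-\gamma}^{y-\gamma}(\sin u+\sin\gamma)\,du\le\max\{d,\ell\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The left side equals $(r-\cos\beta)\cos y+\nu\sin y+\cos\beta+\nu(y+2\beta)$. Its derivative on $(0,\pi)$ is $(1+\cos y)\big(\nu-(r-\cos\beta)\tan(y/2)\big)$, so its maximum is at $y=2\chi$. There the first two terms add up to $r-\cos\beta$, and the value is $\ell$.

(b) Subtracting the left side of (b) from that of (a) gives
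\[
\int_A^\beta\big[\nu(1-\cos y)+2\sin u\cos y+\cos u\sin y\big]\,du .
\]
If $\cos y\ge0$, each term has a nonnegative integral, since $|A|\le\beta$. If $\cos y<0$, the integrand is at least $\nu(1+\cos y)\ge0$, since $\sin u\le\nu$.

(c) Let $k(\gamma)=\cos\gamma+\frac\pi2\sin\gamma$. We have $p(-\beta)=r+2\nu\beta<\ell$ and $2k(\beta)<G(\pi+\beta)\le\ell+r$. By continuity, choose $\beta_1\in(\beta,\sigma)$ so that $p(-\beta_1)\le\ell$ and $2k\le\ell+r$ on $[\beta,\beta_1]$.

The integral equals $\cos\gamma\,(1-\cos y)+\sin\gamma\,(y-\sin y)$. The function $\frac\pi2(1-\cos y)-(y-\sin y)$ vanishes at $0$ and $\pi$, and its derivative is $\sin y\,\big(\frac\pi2-\tan\frac y2\big)$. So it is nonnegative on $[0,\pi]$. The left side of (c) is therefore at most $d\cos y+k(\gamma)(1-\cos y)$. This is affine in $\cos y$, so it is at most $\max\{d,\,2k(\gamma)-d\}\le\max\{d,\ell\}$.
\end{proof}

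\end{document}
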